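# On the limits of derivable and monotonic approximation by belief rule based systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief rule based (BRB) systems are universal approximators, but their outputs need not be derivable or monotonic. We determine exactly how far these two properties can be imposed without losing universal approximation. We use the standard single-layer model, with one complete rule per combination of referential values, piecewise linear matching, normalised attribute weights and evidential reasoning. The numbers of rules and consequents and the size of the utilities are unrestricted. With one input, outputs of class $C^r$ are universal if and only if $r\le3$, and monotonic $C^r$ outputs approximate all continuous monotonic functions if and only if $r\le1$. With two or more inputs, even one derivative is too many: every system that approximates the sum of its inputs on the unit cube with error below $1/128$ has a gradient jump larger than an absolute constant. Monotonicity alone can always be kept. For any number of inputs, every monotonic table of values at the rule points is interpolated by a monotonic output.

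**Keywords:** Belief rule base; Evidential reasoning; Derivability; Monotonicity; Universal approximation; Lower bound

## 1. Introduction

A belief rule based (BRB) system attaches a belief distribution to each IF–THEN rule and combines the activated rules by the evidential reasoning (ER) approach [11,13]. Such systems are widely used where a model must be both trainable and open to inspection; see the survey [4].

Chen, Yang, Xu and Yang [1] studied their analytical properties. They gave a universal approximation theorem, and they observed that the output is continuous but need not be derivable or monotonic. Their Remark 1 proposes to obtain derivability by constraining the derivatives to agree where local regions meet. The proposal is plausible, since arbitrarily many rules and consequent elements are available to meet the constraints. It leads to two questions.

(1) How many derivatives can be required of a BRB system before universal approximation is lost? If exact derivability is unattainable, can the gradient jumps at least be made small?

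(2) Can every continuous monotonic function be approximated by monotonic BRB systems, and how smooth can these be?

The closest earlier work, besides [1], is the analysis of ER inference patterns in [2]. Ke et al. [7] retain universal approximation after replacing ER by weighted averaging. For fuzzy systems, suitable smooth membership functions allow a function and its derivatives to be approximated together [8], and sufficient conditions for monotonicity are known [9,12]. Rational quadratic splines give monotonic $C^2$ interpolation of strictly monotonic data [3]. The results on fuzzy systems and splines do not cover ER aggregation, and we know of no earlier answer to either question.

We answer both questions for the single-layer model with one complete rule per combination of referential values and normalised attribute weights. Table 1 gives the exact thresholds. The negative results hold for all parameter values in this model. The positive results, like the theorem in [1], place no bound on the number of consequents or on their utilities.

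**Table 1.** Largest $r$ for which outputs of class $C^r$ remain universal.

| | One input | Two or more inputs |
|---|---|---|
| All outputs, continuous targets | 3 | 0 |
| Monotonic outputs, continuous monotonic targets | 1 | 0 |

Section 2 describes the model. Section 3 analyses inference along and across the boundaries of local regions, and inside them. Section 4 proves the thresholds and the lower bound on gradient jumps. Section 5 gives two numerical illustrations, and Section 6 concludes.

## 2. Description of belief rule based systems

The input space is $U=[0,1]^M$, and $\|\cdot\|$ is the uniform norm. *Monotonic* means nondecreasing in every input. The class $C^r$ refers to the closed cube, with one-sided derivatives on its boundary. We write $\operatorname{osc}_E f=\max_E f-\min_E f$.

### 2.1. Belief rule base

Input $x_i$ has referential values $0=A_{i,1}<\dots<A_{i,J_i}=1$. Those other than $0$ and $1$ are called *interior*. There is one rule for each multi-index $k=(k_1,\dots,k_M)$, and we identify it with its *rule point* $x^k=(A_{1,k_1},\dots,A_{M,k_M})$. The referential values divide $U$ into boxes, called *local regions*. An *edge* is a segment joining two neighbouring rule points.

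Rule $k$ has a weight $\theta_k>0$. It assigns belief degrees $\beta_{n,k}\ge0$, with $\sum_n\beta_{n,k}=1$, to consequent elements $D_1,\dots,D_N$ with real utilities $u_1,\dots,u_N$. As in [1, Eq. (4)], the attribute weights are normalised: $0<\delta_i\le1$ and $\max_i\delta_i=1$. Throughout, "BRB system" means a system of this kind.

### 2.2. Inference using the ER approach

Let $\alpha_{i,j}$ be the piecewise linear function equal to $1$ at $A_{i,j}$ and to $0$ at the other referential values of $x_i$. The activation weights are

$$
w_k(x)=\frac{\theta_k\prod_i\alpha_{i,k_i}(x_i)^{\delta_i}}{\sum_l\theta_l\prod_i\alpha_{i,l_i}(x_i)^{\delta_i}}.\tag{1}
$$

The output [1, Eqs. (14) and (15)] is

$$
f=\frac{\sum_nu_n\chi_n}{\sum_n\chi_n},\qquad
\chi_n=\prod_k(1-w_k+w_k\beta_{n,k})-\prod_k(1-w_k).\tag{2}
$$

For a nonempty set $S$ of rules, put

$$
\pi_S=\prod_{k\in S}w_k\prod_{k\notin S}(1-w_k),\qquad
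a_S=\sum_nu_n\prod_{k\in S}\beta_{n,k},\qquad
b_S=\sum_n\prod_{k\in S}\beta_{n,k}.
$$

We omit braces in subscripts. Expanding (2) gives $f(x)=F(\mathbf w(x))$, where

$$
F=\frac PQ,\qquad P=\sum_{S\ne\emptyset}a_S\pi_S,\qquad Q=\sum_{S\ne\emptyset}b_S\pi_S.\tag{3}
$$

Since $b_k=1$, we have $Q>0$ on the simplex of activation weights, and $F$ is smooth there. Also $f(x^k)=a_k$. If one consequent element is drawn independently from the belief distribution of each rule, then $b_S$ is the probability that the draws in $S$ agree.

Let $\mathbf 1_k$ be the $k$th vertex of the simplex. We write

$$
L_k=\frac{\partial}{\partial w_k}-\sum_lw_l\frac{\partial}{\partial w_l}
$$

for the derivative in the direction $\mathbf 1_k-\mathbf w$.

The *elementary system* for a table $(y_k)$ has all rule and attribute weights equal to $1$. Each rule $k$ gives full belief to its own consequent element, of utility $y_k$. Its output is

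$$
f=\sum_ky_k\pi_k\Big/\sum_k\pi_k.\tag{4}
$$

On each local region this is a convex combination of the values at the vertices.

## 3. Inference mechanisms of BRB systems

### 3.1. Inference along an edge

Let $\mathcal C$ be the family of nonempty sets of vertices of a common local region. Only these sets contribute to the output. We first show that the numerator in (3) can be chosen freely.

**Lemma 1 (Realisation property).** *Fix $J_1,\dots,J_M$. For each small $\eta>0$ there are belief degrees such that any real numbers $(a_S)_{S\in\mathcal C}$ can be obtained by choosing pairwise distinct utilities. For these belief degrees, $b_S\to1$ as $\eta\to0$ for every $S\in\mathcal C$.*

**Proof.** Use an element $D_*$ and two elements $D_T^\pm$ for each $T\in\mathcal C$. Rule $k$ gives belief $\eta$ to each $D_T^\pm$ with $k\in T$, and its remaining belief to $D_*$. For $\eta<1/(2|\mathcal C|)$ we have $(1-2\eta|\mathcal C|)^{|S|}\le b_S\le1$.

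Give $D_*$ utility $0$ and $D_T^\pm$ utility $v_T\pm\xi_T$. Then

$$
a_S=2\eta^{|S|}\sum_{T\in\mathcal C,\ T\supseteq S}v_T .
$$

This system is triangular with nonzero diagonal, so it can be solved for the $v_T$. A generic choice of the $\xi_T$ makes the utilities distinct. ∎

The denominator is far less free. Call a function on $[s,s']$ an *arc* if it has the form

$$
R(x)=c+\operatorname{Re}\frac{\lambda}{x-\zeta},\qquad c\in\mathbb R,\quad\lambda\in\mathbb C\setminus\{0\},\quad\operatorname{Im}\zeta>0.
$$

Equivalently, $R$ is nonconstant and equals $p(x)/|x-\zeta|^2$ for a real polynomial $p$ of degree at most two. The *aperture* of the arc is the angle at $\zeta$ in the triangle with vertices $s,\zeta,s'$. Invertible affine changes of argument or value preserve arcs and apertures.

**Lemma 2 (Aperture property).**

(i) *Let an edge in a direction with $\delta_i=1$ join rules $0$ and $1$, and put $b=b_{01}$. On this edge the output is either constant or an arc of aperture $\arccos(b/2)>\pi/3$. Conversely, every arc of aperture $\arccos(b/2)$ is obtained from suitable values of $\theta_1/\theta_0$, $a_0$, $a_{01}$ and $a_1$.*

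(ii) *At every point of an arc, the Taylor coefficients $m_j=R^{(j)}/j!$ satisfy $m_2^2-m_1m_3>0$.*

(iii) *If the aperture exceeds $\pi/3$, then $R''$ has a zero in $(s,s')$.*

**Proof.** (i) With $t=(x_i-s)/(s'-s)$, Eq. (3) becomes

$$
f=\frac{a_0\theta_0^2(1-t)^2+a_{01}\theta_0\theta_1t(1-t)+a_1\theta_1^2t^2}{\theta_0^2(1-t)^2+b\,\theta_0\theta_1t(1-t)+\theta_1^2t^2}.\tag{5}
$$

Choose $\zeta$ so that $|s-\zeta|:|s'-\zeta|=\theta_0:\theta_1$ and the angle at $\zeta$ is $\arccos(b/2)$. Expanding $|(1-t)(s-\zeta)+t(s'-\zeta)|^2$ shows that the denominator is proportional to $|x_i-\zeta|^2$. The numerator is a general polynomial of degree at most two. This proves both directions, apart from the strict inequality. If $b=1$, both rules give full belief to the same element, and $f$ is constant on the edge. Hence $b<1$ for an arc.

(ii) Put $\rho=(x-\zeta)^{-1}$, $\vartheta=\arg\rho$ and $\psi=\arg(\lambda\rho^3)$. For $j\ge1$ we have $m_j=(-1)^j\operatorname{Re}(\lambda\rho^{j+1})$. Therefore

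$$
m_2^2-m_1m_3=|\lambda\rho^3|^2\bigl[\cos^2\psi-\cos(\psi-\vartheta)\cos(\psi+\vartheta)\bigr]=|\lambda\rho^3|^2\sin^2\vartheta>0.
$$

(iii) Along the arc, $\psi$ changes by three times the aperture, which is more than $\pi$. So $\cos\psi$ vanishes at an interior point. ∎

### 3.2. Inference across an edge

Let $e_j$ be the $j$th coordinate vector. Define the *largest gradient jump* by

$$
\kappa(f)=\max_j\ \sup_{x\in U,\ 0<x_j<1}\ \limsup_{\sigma\downarrow0}\frac{|f(x+\sigma e_j)-2f(x)+f(x-\sigma e_j)|}{\sigma}\in[0,\infty].
$$

Where finite one-sided partial derivatives exist, the limit is the absolute value of their difference. A derivable output has $\kappa(f)=0$. Put $C_0=6000$; we do not try to optimise constants.

The next lemma shows that variation *along* an edge forces a gradient jump *across* it.

**Lemma 3 (Jump property).** *Let $E$ be an edge on which $x_j$ is fixed at an interior referential value. Let $k$ be an end of $E$, and let $l$ be a neighbour of $k$ in direction $j$, at distance $h$. Then*

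$$
\operatorname{osc}_Ef\le C_0\,\kappa(f)\,h\,\theta_k/\theta_l.
$$

**Proof.** Assume $\kappa(f)<\infty$. Label the ends of $E$ by $0$ and $1$. On $E$ their activation weights are $w_0=1-w$ and $w_1=w$, and $w$ takes every value in $[0,1]$.

*Step 1: the jump.* Let $l$ now range over all four neighbours of the ends in direction $j$. Let $k(l)\in\{0,1\}$ be the end adjacent to $l$, let $h_l$ be their distance, and put

$$
\mu_l=\frac{\theta_l}{\theta_{k(l)}h_l^{\delta_j}}>0.
$$

Move a point of $E$ by $\sigma$ in direction $j$, towards the side containing $l$. By (1), the ratio $w_0:w_1$ is unchanged, and $w_l$ becomes $(\theta_l/\theta_{k(l)})(\sigma/(h_l-\sigma))^{\delta_j}$ times $w_{k(l)}$. Thus $\mathbf w$ changes by $\sigma^{\delta_j}\sum\mu_lw_{k(l)}(\mathbf 1_l-\mathbf w)+o(\sigma^{\delta_j})$, summed over the two neighbours on that side. Adding the two sides gives

$$
f(x+\sigma e_j)-2f(x)+f(x-\sigma e_j)=\sigma^{\delta_j}\Delta(w)+o(\sigma^{\delta_j}),\qquad
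\Delta=\sum_l\mu_lw_{k(l)}L_lF.\tag{6}
$$

If $\delta_j=1$, then $|\Delta|\le\kappa(f)$. If $\delta_j<1$, then $\Delta\equiv0$. In both cases it suffices to prove

$$
\Bigl(\sum_l\mu_l\Bigr)\operatorname{osc}_Ef\le C_0\max_{[0,1]}|\Delta|.\tag{7}
$$

*Step 2: a polynomial identity.* Put $b=b_{01}$. On $E$ we have $Q=w_0^2+bw_0w_1+w_1^2\in(0,1]$. Differentiating (3) and then restricting to $E$ gives

$$
\frac{\partial Q}{\partial w_l}=b_{0l}w_0^2+(1+b_{01l})w_0w_1+b_{1l}w_1^2-Q,\qquad
w_0\frac{\partial Q}{\partial w_0}+w_1\frac{\partial Q}{\partial w_1}=Q+(b-2)w_0w_1.
$$

Hence $L_lQ=Q_l-2Q$, and in the same way $L_lP=P_l-2P$, where

$$
\begin{aligned}
Q_l&=b_{0l}w_0^2+(3-b+b_{01l})w_0w_1+b_{1l}w_1^2,\\
P_l&=a_{0l}w_0^2+(a_0+a_1+a_l-a_{01}+a_{01l})w_0w_1+a_{1l}w_1^2.
\end{aligned}\tag{8}
$$

From now on, regard all these expressions as polynomials in $w$. Put $\tilde Q=\sum_l\mu_lw_{k(l)}Q_l$ and $\tilde P=\sum_l\mu_lw_{k(l)}P_l$. Then

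$$
G:=Q^2\Delta=\tilde PQ-P\tilde Q
$$

is a polynomial of degree at most five, and $|G|\le\max|\Delta|$ on $[0,1]$.

*Step 3: evaluation at a zero of $Q$.* The polynomial $Q=1-(2-b)w(1-w)$ vanishes at

$$
\omega=\tfrac12+\mathrm iy,\qquad y=\sqrt{\nu-\tfrac14},\qquad\nu=\frac1{2-b}\in[\tfrac12,1].
$$

At $w=\omega$, the numbers $w_0$ and $w_1$ are complex conjugates with sum $1$ and product $\nu$. So $w_0^2w_1$ and $w_0w_1^2$ have real part $\nu/2$, while $w_0^3$ and $w_1^3$ have real part $(1-3\nu)/2=-(1+b)\nu/2$. For $k(l)=0$ we obtain

$$
\operatorname{Re}\,(w_0Q_l)(\omega)=\frac\nu2\bigl[3-b+b_{01l}+b_{1l}-(1+b)b_{0l}\bigr].
$$

The interpretation of $b_S$ as a probability of agreement gives $b_{1l}\ge b_{01l}\ge b+b_{0l}-1$. The bracket is therefore at least $1+b+(1-b)b_{0l}\ge1$. The case $k(l)=1$ is symmetric. The four contributions thus cannot cancel, and

$$
|\tilde Q(\omega)|\ge\tfrac14\sum_l\mu_l.\tag{9}
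$$

*Step 4: the estimate.* Write $P=cQ+p_0+p_1(w-\frac12)$ with real coefficients, so that $|P(\omega)|^2=p_0^2+p_1^2y^2$. The substitution $w=\frac12+y\tan\tau$ gives

$$
\frac PQ=\text{constant}+\frac{p_0\cos2\tau+p_1y\sin2\tau}{1+b/2}.
$$

Thus $\operatorname{osc}_Ef\le2|P(\omega)|$. Since $G(\omega)=-P(\omega)\tilde Q(\omega)$, Eq. (9) bounds the left side of (7) by $8|G(\omega)|$.

Bernstein's growth inequality [5, Ch. 4] states that a polynomial $p$ of degree at most $d$ satisfies $|p(z)|\le|z+\sqrt{z^2-1}|^d\max_{[-1,1]}|p|$ for complex $z$, with the root chosen to make the modulus at least one. At $z=2\omega-1=2\mathrm iy$, this modulus is at most $2+\sqrt3$. Hence $|G(\omega)|\le(2+\sqrt3)^5\max|\Delta|\le724\max|\Delta|$. As $8\cdot724<C_0$, Eq. (7) follows. ∎

**Corollary 1 (Rigidity property).** *A derivable output is constant on every edge that lies in a hyperplane $x_j=A_{j,p}$ with $1<p<J_j$.*

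**Proof.** Apply Lemma 3 with $\kappa(f)=0$. ∎

Unequal rule weights can weaken Lemma 3 on particular edges. The next lemma removes the weights from the estimate. Fix all but two inputs at referential values, and call the remaining two directions horizontal and vertical.

**Lemma 4 (Crossing property).** *Let $s_0<\dots<s_n$ be consecutive horizontal referential values. Let $y$ and $y+h$ be consecutive vertical referential values, both interior. Then there are $y',y''\in\{y,y+h\}$ such that*

$$
|f(s_n,y'')-f(s_0,y')|\le C_0\,\kappa(f)\,(nh+s_n-s_0).
$$

**Proof.** Let $z_p$ be whichever of $(s_p,y)$ and $(s_p,y+h)$ has the smaller rule weight, breaking ties arbitrarily. By Lemma 3, every horizontal edge ending at some $z_p$ has oscillation at most $C_0\kappa(f)h$. This settles $n=1$.

Let $n\ge2$. Cross the first rectangle of the strip by its horizontal side ending at $z_1$, and cross the last by its horizontal side starting at $z_{n-1}$. It remains to join $z_p$ to $z_{p+1}$ for $1\le p\le n-2$.

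If these points have the same height, use the horizontal side between them. Otherwise both horizontal sides of their rectangle satisfy the bound above. Since $s_p$ and $s_{p+1}$ are interior, Lemma 3 also applies to the vertical side at the end of the bottom side that has the smaller weight. Its oscillation is at most $C_0\kappa(f)(s_{p+1}-s_p)$. This vertical side and one horizontal side join $z_p$ to $z_{p+1}$. Summing along the path proves the lemma. ∎

### 3.3. Inference inside a local region

In ER aggregation, increasing the weight of a rule with the highest consequent value can lower the output. We construct a numerator for which this does not happen.

For a set $I$ of rules, put $p=|S\cap I|$ and $q=|S\setminus I|$, and define

$$
c_S^I=\begin{cases}0,&p=0,\\ 1,&p>0,\ q=0,\\ \frac12+p-q,&p>0,\ q>0.\end{cases}\tag{10}
$$

**Lemma 5 (Response property).** *Consider the simplex of weights on the vertices of one local region. Let $I$ be a nonempty proper subset of these vertices, and put $W=\sum_{k\in I}w_k$ and $V=1-W$. Suppose that $a_S=b_Sc_S^I$. If all $b_S$ are sufficiently close to $1$, then throughout the simplex*

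$$
\tfrac14V\le L_kF\le4V\quad(k\in I),\qquad \tfrac14W\le-L_kF\le4W\quad(k\notin I).
$$

**Proof.** Replacing $I$ by its complement replaces $F$ by $1-F$, so we may assume $k\in I$.

First consider the function $F_0$ obtained by putting all $b_S=1$. Let $S$ be a random set containing each vertex $l$ independently with probability $w_l$. Then $p$ and $q$ are independent, with means $W$ and $V$. Put

$$
X=\Pr(p>0),\quad Y=\Pr(q>0),\quad T=X+Y-XY,\quad Z=XY/T.
$$

The denominator of $F_0$ is $T=1-\prod_l(1-w_l)\ge1-e^{-1}>\frac12$. Since $X\le W$, $Y\le V$ and $T\ge\max(X,Y)$, we have $0\le Z\le\min(W,V)\le\frac12$.

In terms of indicators, $c_S^I=(1-q)1_{p>0}+p\,1_{q>0}-\frac121_{p>0}1_{q>0}$. Its expectation is $W(X+Y)-XY/2$. Using $L_kW=V$, we get

$$
F_0=W+(W-\tfrac12)Z,\qquad L_kF_0=V(1+Z)+(W-\tfrac12)L_kZ.
$$

Now $0\le\partial X/\partial w_k\le1$ and $\sum_lw_l\,\partial X/\partial w_l=\Pr(p=1)\in[0,X]$. Thus $-X\le L_kX\le1$, and similarly $-Y\le L_kY\le0$. From $L_kZ=(Y^2L_kX+X^2L_kY)/T^2$ and $(X+Y)/T=1+Z$, it follows that

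$$
-Z(1+Z)\le L_kZ\le(Y/T)^2\le\min(1,2V).
$$

In particular $|L_kZ|\le2V$, so $L_kF_0\le3V$. If $W\ge\frac12$, then $L_kF_0\ge(1+Z)(V-Z/2)\ge V/2$. If $W\le\frac12$, then $L_kF_0\ge V-(\frac12-W)=\frac12\ge V/2$.

As all $b_S\to1$, the function $F$ converges to $F_0$ in $C^2$ on the simplex. Both functions equal $1$ on the face $V=0$, and the direction $\mathbf 1_k-\mathbf w$ is tangent to that face. So $L_k(F-F_0)$ vanishes on the face, and its Lipschitz constant tends to zero. Every point is within $\ell^1$ distance $2V$ of the face. Hence eventually $|L_k(F-F_0)|\le V/4$ everywhere. ∎

## 4. Universal approximation of constrained BRB systems

**Theorem 1 (Threshold theorem).** *Consider the BRB systems of Section 2, with no bound on the numbers of rules and consequents or on the utilities. Let $r\ge0$ be an integer.*

(a) *The outputs of class $C^r$ are uniformly dense in $C(U)$ if and only if $r=0$, or $M=1$ and $r\le3$.*

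(b) *The monotonic outputs of class $C^r$ are uniformly dense in the continuous monotonic functions on $U$ if and only if $r=0$ or $M=r=1$.*

Informally, with one input the derivatives need only be matched at isolated points, and arcs have enough freedom to match three of them. With several inputs they must be matched along whole edges, where Lemma 3 applies. We prove three more precise theorems and then deduce Theorem 1.

### 4.1. A lower bound for several inputs

**Theorem 2.** *Let $M\ge2$.*

(a) *Let $g(x)=x_1+\dots+x_M$. Every BRB output with $\|f-g\|<1/128$ satisfies $\kappa(f)\ge1/40000$.*

(b) *Let $g\in C^1(U)$. Suppose that BRB outputs $f_m$ converge uniformly to $g$, and that the largest diameter of their local regions tends to zero. Then, for every $x\in U$ and $i\ne j$,*

$$
\liminf_{m\to\infty}\kappa(f_m)\ge\frac1{2C_0}\min\bigl(|\partial_ig(x)|,|\partial_jg(x)|\bigr).
$$

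**Proof.** (a) Put $\varepsilon=\|f-g\|$, and number the inputs so that $\delta_1=1$. Consider an edge of length $h_1$ in direction $1$. Write (5) as $p(t)/q(t)$, scaled so that $\max(\theta_0,\theta_1)=1$. Then $0<q\le1$ on $[0,1]$, and the leading coefficient of $q$ is $\theta_0^2-b\theta_0\theta_1+\theta_1^2\ge3/4$.

The cubic $qg-p$ has leading coefficient at least $3h_1/4$ and modulus at most $\varepsilon$ on $[0,1]$. By Chebyshev's theorem [5, Ch. 3], a monic cubic has maximum modulus at least $1/32$ on $[0,1]$. Hence $h_1\le128\varepsilon/3<1/3$, and the referential values divide the range of $x_1$ into at least four intervals.

Let $n\le n'$ be the numbers of intervals of $x_1$ and $x_2$, in increasing order, so that $n'\ge4$. Take the direction with $n'$ intervals as vertical. Among its $n'-2$ intervals with interior ends, one has length $h\le1/(n'-2)$. Then $h\le\frac12$ and $nh\le2$. Lemma 4, applied across the whole cube, gives

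$$
\tfrac{31}{64}<1-h-2\varepsilon\le3C_0\kappa(f).
$$

This implies the stated bound.

(b) By continuity we may take $x$ in the interior of $U$. Fix a square $B$ in the interior, centred at $x$, with sides of length $\rho$ in directions $i$ and $j$. For each large $m$, choose a parallel rectangle whose corners are rule points of $f_m$, so that these rectangles converge to $B$.

Pass to a subsequence that realises the lower limit. After passing to a further subsequence and possibly exchanging $i$ and $j$, the rectangle has $n$ intervals in direction $i$ and at least $n$ in direction $j$. Its shortest interval in direction $j$ has length $h\to0$, with $nh\le\rho+o(1)$. Lemma 4, uniform convergence and the mean value theorem give

$$
\rho\min_B|\partial_ig|\le2C_0\,\rho\liminf_m\kappa(f_m).
$$

The left side is at least $\rho\min_B\min(|\partial_ig|,|\partial_jg|)$. Divide by $\rho$ and let $\rho\to0$. ∎

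**Remark 1.** No lower bound that grows without limit under refinement is possible. Take the elementary system with $y_k=g(x^k)$ on a uniform grid of spacing $h$. On each local region, (4) uses a fixed smooth partition of unity, rescaled by $h$, and the vertex values differ by $O(h)$. Its gradient jumps are therefore bounded independently of $h$.

### 4.2. The exact thresholds for one input

**Theorem 3.** *Let $M=1$.*

(a) *The outputs of class $C^3$ are dense in $C[0,1]$.*

(b) *A nonconstant output of class $C^4$ is a single arc, and its system has at most three rules.*

(c) *The monotonic outputs of class $C^1$ are dense in the continuous monotonic functions.*

(d) *A nonconstant monotonic output of class $C^2$ is a single arc, and its system has exactly two rules.*

**Proof.** (a) We first use arcs of the unattainable aperture $\pi/3$, and then perturb them.

*Step 1: two compatible blocks.* Let $R(x)=x/(1+x^2)=\operatorname{Re}(x-\mathrm i)^{-1}$. Its restrictions to $[-\sqrt3,0]$ and $[0,\sqrt3]$ have aperture $\pi/3$. Direct differentiation gives

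$$
(R',R'',R''')(0)=(1,0,-6),\qquad(R',R'',R''')(\pm\sqrt3)=(-\tfrac18,0,\tfrac3{16}).
$$

Put $\ell=2\sqrt3$, so that $R(\sqrt3)-R(-\sqrt3)=\ell/4$. The relation $\Gamma(x+\ell)=\Gamma(x)+\ell/4$ therefore extends $R$ from $[-\sqrt3,\sqrt3]$ to a $C^3$ function $\Gamma$ on $\mathbb R$. On $[0,\ell]$ define

$$
\Gamma_+(x)=\Gamma(x),\qquad\Gamma_-(x)=-4\Gamma(\sqrt3+2x).
$$

Both consist of arcs of aperture $\pi/3$, and both have first three derivatives $(1,0,-6)$ at both ends. Their mean slopes are $1/4$ and $-2$. Translates of these blocks can thus be joined in any order to form a $C^3$ function.

*Step 2: following the target.* Lipschitz functions are dense, and an output can be multiplied by a constant by scaling the utilities. We may therefore assume that the target $g$ has Lipschitz constant at most $1/4$.

Divide $[0,1]$ into $n$ equal intervals, and scale both axes of the blocks by $1/(n\ell)$. Build a function $\Phi$ from left to right, starting with $\Phi(0)=g(0)$. On each interval use $\Gamma_+$ if $\Phi\le g$ at its left end, and $\Gamma_-$ otherwise.

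Across an interval, $\Phi-g$ changes by an amount in $[0,1/(2n)]$ in the first case, and in $[-9/(4n),-7/(4n)]$ in the second. So $|\Phi-g|\le9/(4n)$ at all division points. The slopes of the blocks are bounded independently of $n$, and hence $\|\Phi-g\|=O(1/n)$.

*Step 3: realisation.* Fix $\Phi$, and let its arcs be $R_j$ on $[s_j,s_{j+1}]$ for $1\le j<K$. Take the belief degrees of Lemma 1 for $K$ rules. Then $\phi_j=\arccos(b_{\{j,j+1\}}/2)\to\pi/3$ as $\eta\to0$.

We define rational functions $R_j^\eta$ and points $s_j^\eta$ recursively, starting from $R_1^\eta=R_1$ and $s_1^\eta=0$. Given $R_j^\eta$ and $s_j^\eta$, choose $s_{j+1}^\eta$ so that $R_j^\eta$ has aperture $\phi_j$ on $[s_j^\eta,s_{j+1}^\eta]$. If $j+1<K$, let $m_0,\dots,m_3$ be the Taylor coefficients of $R_j^\eta$ at $s_{j+1}^\eta$. Let $m_4$ be the Taylor coefficient of order four of $R_{j+1}$ at $s_{j+1}$.

Let $R_{j+1}^\eta$ be the quotient of polynomials of degree at most two with Taylor coefficients $m_0,\dots,m_4$ at $s_{j+1}^\eta$. In the variable $\xi=x-s_{j+1}^\eta$, its denominator $1+q_1\xi+q_2\xi^2$ is determined by

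$$
m_3+q_1m_2+q_2m_1=0,\qquad m_4+q_1m_3+q_2m_2=0.
$$

Its numerator is then determined by $m_0,m_1,m_2$. The determinant $m_2^2-m_1m_3$ is nonzero by Lemma 2(ii), so the coefficients depend continuously on the data. Since $\Phi\in C^3$, the unperturbed data give $R_{j+1}$.

By induction, all these objects exist for small $\eta$, the pieces are arcs, and their coefficients and endpoints converge to the unperturbed ones. The pieces form a $C^3$ function $\Phi^\eta$ on $[0,s_K^\eta]$. The rescaled function $\Phi^\eta(s_K^\eta x)$ has the same apertures $\phi_j$ and converges uniformly to $\Phi$.

Lemma 2(i) now supplies the ratios $\theta_{j+1}/\theta_j$ and the numerator coefficients. Adjacent arcs require the same $a_j$, namely their common value at rule point $j$. Lemma 1 supplies utilities giving all these coefficients. The rescaled function is therefore a BRB output.

(b) If adjacent pieces $p/q$ and $\tilde p/\tilde q$ join with four matching derivatives, then $p\tilde q-\tilde pq$ has a zero of order at least five. Its degree is at most four, so it vanishes identically. Thus the whole output is one arc, with one pole $\zeta$ in the upper half-plane. The apertures of the pieces add up to less than $\pi$, and each exceeds $\pi/3$. There are at most two pieces.

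(c) On each interval, the elementary system with $y_j=g(x^j)$ has output

$$
y_j+(y_{j+1}-y_j)\frac{t^2}{t^2+(1-t)^2}.
$$

This is monotonic when $g$ is, and its derivative vanishes at both ends. These $C^1$ outputs converge to $g$ under refinement.

(d) By Lemma 2(ii), $f'$ and $f''$ have no common zero on an arc, including its ends. So an arc cannot adjoin a constant piece, and all pieces are arcs. A zero of $f'\ge0$ in $(0,1)$ would also be a zero of $f''$. Hence $f'>0$ on $(0,1)$.

At any zero of $f''$ in $(0,1)$, Lemma 2(ii) now shows that both one-sided third derivatives are negative. The continuous function $f''$ thus changes from positive to negative at each of its zeros, so it has at most one zero in $(0,1)$. By Lemma 2(i) and (iii), it has a zero inside every piece. There is only one piece. ∎

Lemma 2(ii) says that arcs have negative Schwarzian derivative. Its use in (d) is a form of the minimum principle familiar from one-dimensional dynamics [10].

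### 4.3. Monotonic interpolation

**Theorem 4.** *Fix $M\ge1$, the referential values and the attribute weights. There are belief degrees and rule weights with the following property. For every table $(y_k)$ such that $y_k\le y_l$ whenever $k\le l$ coordinatewise, the utilities can be chosen so that the output is monotonic on $U$ and $f(x^k)=y_k$ for all $k$.*

**Proof.** Take the belief degrees of Lemma 1. Choose $\eta$ so small that Lemma 5 applies to every local region and every nonempty proper subset of its vertices. With $|k|=k_1+\dots+k_M$, put

$$
\theta_k=\Lambda^{|k|^2},\qquad\Lambda=2^{M+3}.
$$

Write $k\vee l$ and $k\wedge l$ for the coordinatewise maximum and minimum. In the interior of a local region, any two incomparable vertices satisfy

$$
\frac{w_{k\vee l}\,w_{k\wedge l}}{w_kw_l}=\Lambda^{2(|k|-|k\wedge l|)(|l|-|k\wedge l|)}\ge\Lambda^2,\tag{11}
$$

because the matching degrees cancel. This is a strong form of the lattice condition of Fortuin, Kasteleyn and Ginibre [6].

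A monotonic table is a constant plus a nonnegative combination of indicators of upward closed sets of rules. With the belief degrees and weights fixed, (3) is linear in $(a_S)$, and $a_S=b_S$ gives the constant $1$. By Lemma 1, it suffices to treat the indicator of one upward closed set $I$. Choose $a_S=b_Sc_S^I$ from (10). This gives the required values at the rule points.

If all or none of the vertices of a local region belong to $I$, the output is constant there. Otherwise, restrict $I$ and its complement $I^c$ to the vertices of the region, and consider an interior point. Put $\gamma_k=w_k|L_kF|$ and $\gamma(B)=\sum_{k\in B}\gamma_k$. The identity $\sum_kw_kL_kF=0$ and the signs in Lemma 5 give $\gamma(I)=\gamma(I^c)$.

Fix a direction $i$, with local coordinate $t\in(0,1)$. Let $H$ be the set of vertices of the upper face in that direction. In the increasing parameter $\tau=\delta_i\log(t/(1-t))$, Eq. (1) gives $d\mathbf w/d\tau=\sum_{k\in H}w_k(\mathbf 1_k-\mathbf w)$. Hence

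$$
\frac{df}{d\tau}=\gamma(I\cap H)-\gamma(I^c\cap H)=\gamma(I^c\setminus H)-\gamma(I\setminus H).
$$

Suppose this is negative. Then

$$
\gamma(I\cap H)\,\gamma(I^c\setminus H)<\gamma(I\setminus H)\,\gamma(I^c\cap H).\tag{12}
$$

Choose $k\in I\setminus H$ and $l\in I^c\cap H$ maximising $\gamma$ on these two nonempty sets. Each set has at most $2^{M-1}$ elements. The vertices $k$ and $l$ are incomparable, since $l_i>k_i$ and $I$ is upward closed. Moreover, $k\vee l\in I\cap H$ and $k\wedge l\in I^c\setminus H$. Lemma 5 and (11) give

$$
\gamma_{k\vee l}\,\gamma_{k\wedge l}\ge\frac{VW}{16}\Lambda^2w_kw_l\ge\frac{\Lambda^2}{256}\gamma_k\gamma_l=4^{M-1}\gamma_k\gamma_l\ge\gamma(I\setminus H)\,\gamma(I^c\cap H).
$$

This contradicts (12). The output is therefore monotonic inside every local region, and by continuity it is monotonic on $U$. ∎

**Proof of Theorem 1.** For $r=0$, part (a) is the universal approximation theorem of [1]. It also follows directly from (4) with $y_k=g(x^k)$. For part (b) with $r=0$, apply Theorem 4 to this table. On each local region, both $f$ and $g$ lie between their common values at the lowest and highest vertices. The error therefore tends to zero under refinement.

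If $M\ge2$ and $r\ge1$, Theorem 2(a) shows that the monotonic function $x_1+\dots+x_M$ has distance at least $1/128$ from every $C^r$ output.

If $M=1$, the remaining positive statements follow from Theorem 3(a) and (c). For the negative ones, take the monotonic target

$$
g_0(x)=x+\frac{\sin5\pi x}{5\pi}.
$$

If $\|f-g_0\|<1/(5\pi)$, then $f(x)-x$ alternates in sign at $0.1,0.3,\dots,0.9$, and so has at least four zeros. If $f$ is constant or a single arc, then $f(x)-x$ has at most three zeros. Theorem 3(b) and (d) complete the proof. ∎

**Remark 2.** Example 1 of [1] trains a single-input system with an unnormalised exponent $\delta\in(0,1)$. Allowing this does not change the single-input thresholds. Each piece is then $(a_0+a_{01}z+a_1z^2)/(1+bz+z^2)$, with $z=(\theta_1/\theta_0)(t/(1-t))^\delta$. Finite derivatives at both ends require $a_{01}=ba_0=ba_1$. A nonconstant piece therefore has $b=a_{01}=0$, and $f-a_0$ has exact order $t^{2\delta}$ as $t\to0$. It is $C^2$ only if $\delta=\frac12$, when it is linear fractional. Linear fractional functions that agree to second order at a point coincide. So every such $C^2$ output is a single linear fractional function, and its distance from $g_0$ is again at least $1/(5\pi)$.

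**Remark 3.** The upper bound on the attribute weights is essential. Suppose that normalisation is abandoned and every $\delta_i>r$. The functions $\alpha_{i,j}^{\delta_i}/\sum_{j'}\alpha_{i,j'}^{\delta_i}$ are then $C^r$, and they may replace $\alpha_{i,j}^{\delta_i}$ in (1). Every output is $C^r$, and (4) with these exponents still gives universal approximation.

## 5. Numerical illustrations

**Example 1.** Take the elementary system for $g=x_1+x_2$ on a uniform grid of spacing $h$. Consider the point one third of the way along an edge in direction $1$, with $x_2$ at an interior referential value. After subtracting a constant, we have $a_0=0$, $a_1=h$ and $a_l=a_{k(l)}\pm h$. At this point $f=h/5$ and $w_0w_1/Q=2/5$, so (8) gives

$$
L_lF=\tfrac25\bigl(a_l+\tfrac25h\bigr).
$$

The right and left derivatives in $x_2$ are therefore $52/75$ and $8/75$. The uniform error tends to zero with $h$, while this jump equals $44/75$ on every such grid.

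**Example 2.** Take four rules at the corners of $[0,1]^2$, unit weights, and two consequent elements with utilities $0$ and $1$. Let each rule give full belief to the element whose utility equals its first coordinate. The table is monotonic, but (2) gives

$$
f(\tfrac23,0)=\tfrac45>\tfrac{125}{169}=f(\tfrac23,\tfrac12).
$$

Ordering the consequents is thus not enough to make the output monotonic. Theorem 4 gives a monotonic output for the same table, still with four rules.

## 6. Conclusion and discussion

We have determined how far derivability and monotonicity can be added to the universal approximation theorem of [1], for the model of Section 2. Two comparisons show what is specific to ER inference.

(1) Weighted averaging with the same matching functions and unit weights is multilinear interpolation. For a $C^1$ target its gradient jumps tend to zero under refinement. By Theorem 2(b), the jumps of a BRB system cannot do so if two partial derivatives of the target are nonzero at some point.

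(2) General rational quadratic splines can be monotonic and $C^2$ with any number of pieces [3]. ER inference restricts the position of the poles, and this leaves nonconstant monotonic $C^2$ single-input systems with only two rules.

The following matters need further study.

(1) Theorems 3(a) and 4 use many consequent elements, with utilities that may lie far outside the range of the target. We have not determined whether these two results survive fixed bounds on those parameters. The negative results are unaffected by such bounds.

(2) The best constant in Theorem 2 is unknown.

(3) Our results do not cover incomplete belief distributions, rules that omit attributes, repeated antecedents or hierarchical systems.
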